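\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\epsilon}
\newcommand{\stay}{\textsf{stay}}
\newcommand{\switch}{\textsf{switch}}

\title{Chasing Ghosts with a Falling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feige, Koren and Tennenholtz proved that a player with bandit feedback can compete with $k$ policies of $S$ states each, with expected regret $O(\sqrt{kS}\cdot T\log\log T/\log^{1/4}T)$ over $T$ rounds. We give a short, self-contained proof of a slightly stronger bound. The player applies one rule at a random time scale: whenever the reward is below a threshold, guess a new policy and state, and lower the threshold. There is no exploration phase, and the analysis needs no notion of a repetitive sequence. We also show that a variant of the rule has regret $O(T\sqrt{kS\log\log T/\log T})$.
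\end{abstract}

\section{Introduction}

A player who sees only the rewards of her own actions wants to earn nearly as much as the best of several given policies. Each policy has an internal state, driven by the rewards that the policy receives. Once the player stops following a policy she no longer knows its state, and she can return to it only by guessing. Nobody tells her whether the guess was right.

\citet{FKT}, henceforth FKT, showed that sublinear regret is nonetheless possible. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{The Stateful Policies Model}

An adversary fixes reward functions $r_1,\ldots,r_T:[n]\to[0,1]$ in advance. In round $t$ the player picks an action $x_t\in[n]$ and observes only its reward $y_t=r_t(x_t)$.

A \emph{stateful policy} $\pi$ consists of an initial state $s_0^\pi\in[S]$ and two maps, $f^\pi:[S]\to[n]$ and $g^\pi:[S]\times[0,1]\to[S]$. When run from the first round, its actions and states are
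\[
 x_t^\pi=f^\pi(s_{t-1}^\pi),\qquad s_t^\pi=g^\pi\big(s_{t-1}^\pi,\,r_t(x_t^\pi)\big).
\]
The player knows $T$ and a set $\Pi$ of $k$ such policies. Her expected \emph{regret} is
\[
 \max_{\pi\in\Pi}\sum_{t=1}^T r_t(x_t^\pi)-\E\sum_{t=1}^T y_t .
\]

\subsection{Main Results}

Throughout, $L$ denotes the largest integer with $L^{2L+1}\le T$. Thus $L=\Theta(\log T/\log\log T)$.

\begin{theorem}\label{thm:main}
For all $k,S,T\ge1$ there is an algorithm whose expected regret, for every set of $k$ stateful policies over $S$ states and every reward sequence, is at most
\[
 6T\Big(\frac{kS}{L}\Big)^{1/4}=O\bigg(T\Big(\frac{kS\log\log T}{\log T}\Big)^{1/4}\bigg).
\]
\end{theorem}

This implies the main theorem of FKT, which has the factor $\sqrt{kS}\,\log\log T$ in place of $(kS\log\log T)^{1/4}$. Replacing one lemma in the proof improves the exponent.

\begin{theorem}\label{thm:sharp}
In the same setting, there is an algorithm with expected regret at most $5T\sqrt{kS/L}$.
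\end{theorem}

\subsection{Discussion and Related Work}

We know of no proof of the upper bound other than that of FKT, and of no earlier improvement of its dependence on $T$. FKT remark, without proof, that a more involved algorithm saves a fourth root of the number of policies. Theorem~\ref{thm:main} includes this saving. They also prove a lower bound of $\Omega(T/\log^{3/2}T)$ for $k=S=3$. That is a separate theorem, which we neither use nor reprove. Together with Theorem~\ref{thm:sharp}, it places the optimal power of $\log T$ between $1/2$ and $3/2$. Our comparisons refer to the arXiv version of their paper.

\subsection{The Hidden Bandit Problem}

Like FKT, we first solve an abstract problem with two arms. Our version makes fewer assumptions than theirs, and contains it as a special case.

\paragraph{The model.}
The player knows a parameter $p\in(0,1]$. A \emph{reference sequence} $a_1,\ldots,a_T\in[0,1]$, unknown to her, is fixed in advance. In each round she is on either the \emph{reference arm} or the \emph{decoy arm}, and is not told which. On the reference arm her reward is $y_t=a_t$. On the decoy arm an adversary chooses $y_t\in[0,1]$, knowing the whole past but not her future coin tosses. After each round she chooses \stay{} or \switch, with the following effect.
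\begin{enumerate}
\item[(i)] A \stay{} leaves the arm unchanged.
\item[(ii)] A \switch{} from the decoy arm leads to the reference arm with probability at least $p$, conditionally on the whole past.
\end{enumerate}
The adversary controls the initial arm and the outcome of a \switch{} from the reference arm. The expected regret is $\sum_t a_t-\E\sum_t y_t$.

\paragraph{Results.}
Theorems~\ref{thm:main} and~\ref{thm:sharp} follow from the next two statements with $p=1/(kS)$.

\begin{theorem}\label{thm:hidden}
The hidden bandit problem has an algorithm with expected regret at most $6T(pL)^{-1/4}$.
\end{theorem}

\begin{theorem}\label{thm:hiddensharp}
The hidden bandit problem has an algorithm with expected regret at most $5T(pL)^{-1/2}$.
\end{theorem}

Regret never exceeds $T$, so in proving these we assume $pL\ge1$.

\subsection{Our Techniques and Additional Related Work}

FKT prove a local repetition lemma: at a random time scale, the reference sequence is nearly constant on most windows. On each window their algorithm explores, in order to collect a list of values that probably contains an estimate of this constant. It then sorts the list and tries the values as thresholds in decreasing order, with a budget of switches for each. The analysis bounds the probabilities that the window is not repetitive, that exploration misses the reference arm, and that the budget of the correct threshold runs out.

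We observe that no estimate is needed. Start with threshold $1$ and lower it slightly at every switch. Once it is below the \emph{smallest} reference reward, each further switch is the last with probability at least $p$, so the descent soon stops by itself. The player therefore earns nearly the minimum of the reference sequence per round. This holds for every sequence, so none of the three failure events arises. Her remaining loss is the gap between the mean and the minimum. That gap is controlled by the variance, and variances telescope across scales.

Three ingredients are taken from FKT: the reduction by guessing a policy and a state, the random scale, and the telescoping of mean squares, which also underlies their local repetition lemma. We prove what we need of them below. A random scale was used earlier by \citet{Drucker} to predict the density of a binary sequence; see \citet{QV} for extensions and \citet{BCC} for a use in best-arm identification.

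For Theorem~\ref{thm:hiddensharp} the player switches with probability equal to her shortfall below an adaptive threshold. Rules of this type are known in game theory as satisficing rules \citep{KMRV}, and FKT use a reward-dependent switching probability against a restricted adversary. Our threshold update resembles that of \citet{GC}, and one step of its analysis is the squared-distance argument for online gradient descent \citep{Zinkevich}.

\section{Proofs}

Sections~\ref{sec:scale}--\ref{sec:policies} contain the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:sharp} is needed only for the improved exponent.

\subsection{The Random Scale Lemma}\label{sec:scale}

For a sequence $a=(a_1,\ldots,a_d)$ with mean $\mu$, write
\[
 \var(a)=\frac1d\sum_{t=1}^d(a_t-\mu)^2=\frac1d\sum_{t=1}^d a_t^2-\mu^2 .
\]
Let $A$ be an algorithm for the hidden bandit problem with $d\le L^2$ rounds. We extend it to $T$ rounds as follows.

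\begin{framed}
\noindent\textbf{Algorithm 1: running $A$ at a random scale}
\begin{itemize}
\item Let $T'$ be the largest multiple of $d^L$ that is at most $T$. Play arbitrarily after round $T'$.
\item Draw $j\in\{0,\ldots,L-1\}$ uniformly. Cut the first $T'$ rounds into \emph{windows} of length $d^{j+1}$, and cut each window into $d$ \emph{blocks} of length $d^j$.
\item Start a fresh copy of $A$ in each window. Inside a block, always \stay. At the end of a block, give $A$ the average reward observed in it and carry out the decision of $A$.
\end{itemize}
\end{framed}

\begin{lemma}\label{lem:scale}
Let $\phi\ge0$ be concave and nondecreasing on $[0,1]$. Suppose that in every $d$-round game, with reference sequence $a$, the expected regret of $A$ per round is at most $\phi(\var(a))$. Then the expected regret of Algorithm~1 per round is at most $\phi(1/L)+1/L$.
\end{lemma}

\begin{proof}
The rounds after $T'$ cost at most $d^L\le T/L$.

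Fix $j$, a window, and the history before that window. By (i) the arm is constant on each block. So $A$ is playing a $d$-round hidden bandit game, whose reference sequence consists of the $d$ block averages of the $a_t$. If $v$ is the variance of these averages, the expected regret per round in the window is at most $\phi(v)$.

For $0\le i\le L$, cut $a_1,\ldots,a_{T'}$ into intervals of length $d^i$, and let $V_i\in[0,1]$ be the mean of the squared interval averages. By the second formula for the variance, the mean of $v$ over the windows at scale $j$ is $V_j-V_{j+1}$. Hence, for a uniform $j$ and a uniform window,
\[
 \E v=\frac1L\sum_{j=0}^{L-1}(V_j-V_{j+1})=\frac{V_0-V_L}{L}\le\frac1L .
\]
Jensen's inequality gives $\E\phi(v)\le\phi(1/L)$.
\end{proof}

\subsection{Upper Bound for Hidden Bandits}\label{sec:hidden}

\begin{framed}
\noindent\textbf{Algorithm 2: the falling threshold} (for $d$ rounds)
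\begin{itemize}
\item Let $\eta=\sqrt{p/d}$ and start with $\theta=1$.
\item After round $t$: if $y_t<\theta$, then \switch{} and decrease $\theta$ by $\eta$. Otherwise \stay.
\end{itemize}
\end{framed}

\begin{lemma}\label{lem:fall}
In every $d$-round game, the expected reward of Algorithm~2 per round is at least $a_{\min}-3/\sqrt{pd}$, where $a_{\min}=\min_t a_t$.
\end{lemma}

\begin{proof}
Let $\theta^*$ be the final threshold. Exactly $(1-\theta^*)/\eta$ rounds end in a switch, and every other round pays at least $\theta^*$. Since rewards are nonnegative,
\[
 \sum_{t=1}^d y_t\ \ge\ d\theta^*-\frac{\theta^*(1-\theta^*)}{\eta}\ \ge\ d\theta^*-\frac1\eta .
\]

Call a switch \emph{late} if it is triggered by a threshold $\theta\le a_{\min}$, and let $F$ be the number of late switches. The other switches leave the threshold above $a_{\min}-\eta$, so $\theta^*\ge a_{\min}-\eta(1+F)$.

A late switch is made from the decoy arm, because $y_t<\theta\le a_t$. With conditional probability at least $p$ it leads to the reference arm. In that case the player never switches again, since the threshold never rises. Hence $\Pr(F>i)\le(1-p)^i$ for all $i\ge0$, and $\E F\le1/p$. Altogether,
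\[
 \frac1d\,\E\sum_{t=1}^d y_t\ \ge\ a_{\min}-\frac{2\eta}{p}-\frac1{\eta d}\ =\ a_{\min}-\frac3{\sqrt{pd}} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
A sequence $a$ of length $d$ and mean $\mu$ satisfies $(\mu-a_{\min})^2\le\sum_t(a_t-\mu)^2=d\,\var(a)$. By Lemma~\ref{lem:fall}, Algorithm~2 therefore meets the hypothesis of Lemma~\ref{lem:scale} with $\phi(v)=3/\sqrt{pd}+\sqrt{dv}$. Take $d=\lceil\sqrt{L/p}\,\rceil$. Then $d\le2\sqrt{L/p}$, and $d\le L$ because $pL\ge1$. The expected regret per round is at most
\[
 \frac3{\sqrt{pd}}+\sqrt{\frac dL}+\frac1L\ \le\ \frac{3+\sqrt2+1}{(pL)^{1/4}}\ \le\ \frac6{(pL)^{1/4}} . \qedhere
\]
\end{proof}

\subsection{Upper Bound for Stateful Policies}\label{sec:policies}

The following reduction is due to FKT.

\begin{framed}
\noindent\textbf{Algorithm 3: from hidden bandits to stateful policies}
\begin{itemize}
\item Draw $(\pi,s)\in\Pi\times[S]$ uniformly, and start a hidden bandit algorithm with $p=1/(kS)$.
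\item In round $t$, play $f^\pi(s)$ and pass the reward $y_t$ to that algorithm. If it answers \stay, replace $s$ by $g^\pi(s,y_t)$. If it answers \switch, draw a new uniform pair $(\pi,s)$.
\end{itemize}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi^*$ be a best policy and put $a_t=r_t(x_t^{\pi^*})$. This policy, its states and its rewards are all determined before play begins. Call a draw made just before round $t$ \emph{correct} if it equals $(\pi^*,s_{t-1}^{\pi^*})$. Say that the player is on the reference arm if her latest draw was correct, and on the decoy arm otherwise.

After a correct draw she reproduces the actions and states of $\pi^*$ until her next draw, so on the reference arm $y_t=a_t$. Rule (i) holds by definition. Rule (ii) holds because each draw is correct with probability $1/(kS)$, whatever the past. She is thus playing a hidden bandit game, and her regret in it equals her regret against $\Pi$. Theorem~\ref{thm:hidden} completes the proof.
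\end{proof}

\subsection{A Sharper Upper Bound}\label{sec:sharp}

Algorithm~2 competes with the minimum of the reference sequence, which costs the factor $d$ in front of the variance. To avoid this, we let the threshold drift back up, and let small shortfalls cause switches only rarely. Write $u_+=\max\{u,0\}$, and set $d=L^2$ and $\eps=(pL)^{-1/2}\le1$.

\begin{framed}
\noindent\textbf{Algorithm 4: the drifting threshold} (for $d=L^2$ rounds)
\begin{itemize}
\item Start with $\theta_1=1$.
\item After round $t$: \switch{} with probability $z_t=(\theta_t-y_t)_+$, and otherwise \stay. In both cases set $\theta_{t+1}=\min\{1,\ \theta_t+(\eps-z_t)/L\}$.
\end{itemize}
\end{framed}

By induction $0\le z_t\le\theta_t\le1$, so the algorithm is well defined.

\begin{lemma}\label{lem:drift}
In every $d$-round game, the expected regret of Algorithm~4 per round is at most $\eps\,(7+L\,\var(a))/2$.
\end{lemma}

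\begin{proof}
Let $\mu$ be the mean of $a$ and put $w_t=(\mu-\theta_t)_+$, so that $w_1=0$. Since $\mu-y_t\le z_t+w_t$, the expected regret is at most $\E\sum_t(z_t+w_t)$. Summing the threshold updates and using $\theta_{d+1}\ge0$ gives
\begin{equation}\label{eq:z}
 \sum_{t=1}^d z_t\le\eps d+L .
\end{equation}
As $\mu\le1$, we have $w_{t+1}=(\mu-\theta_t+(z_t-\eps)/L)_+\le|w_t+(z_t-\eps)/L|$. Hence $w_{t+1}\le w_t+1/L$ and $w_{t+1}^2\le w_t^2+2w_t(z_t-\eps)/L+1/L^2$. Summing the last inequality gives
\begin{equation}\label{eq:w}
 \eps\sum_{t=1}^d w_t\le\sum_{t=1}^d w_tz_t+\frac L2 .
\end{equation}

It remains to bound $\E\sum_t w_tz_t$. Let $X_t$ be $1$ if round $t$ is played on the decoy arm and $0$ otherwise; $X_{d+1}$ refers to the arm after the last decision. Let $\E_t$ denote expectation given the history up to and including the reward $y_t$. We claim that
\[
 p z_t\le\E_t[X_t-X_{t+1}]+2(\theta_t-a_t)_+ .
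\]
On the decoy arm, the expectation is at least $pz_t$ by (ii). On the reference arm, it is at least $-z_t$ by (i), and $z_t=(\theta_t-a_t)_+$. This proves the claim.

Multiply the claim by $w_t$, take expectations, and sum over $t$. The AM--GM inequality gives $w_t(\theta_t-a_t)_+\le(\mu-a_t)^2/4$, and summation by parts gives
\[
 \sum_{t=1}^d w_t(X_t-X_{t+1})\le\sum_{t=2}^d(w_t-w_{t-1})X_t\le\frac dL=L .
\]
Therefore
\begin{equation}\label{eq:wz}
 p\,\E\sum_{t=1}^d w_tz_t\le L+\frac d2\,\var(a).
\end{equation}
By \eqref{eq:z}, \eqref{eq:w} and \eqref{eq:wz}, the expected regret per round is at most
\[
 \eps+\frac1L+\frac1{2\eps L}+\frac1{p\eps L}+\frac{\var(a)}{2p\eps}
 \ =\ \eps\Big(2+p\eps+\frac p2+\frac{L\,\var(a)}2\Big),
\]
where we used $1/L=p\eps^2$. The lemma follows since $p,\eps\le1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hiddensharp} and~\ref{thm:sharp}]
Apply Lemma~\ref{lem:scale} to Algorithm~4 with $\phi(v)=\eps(7+Lv)/2$. The expected regret per round is at most $4\eps+1/L\le5\eps$, which is Theorem~\ref{thm:hiddensharp}. The reduction of Section~\ref{sec:policies} then gives Theorem~\ref{thm:sharp}.
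\end{proof}

\end{document}
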